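# A LARGE-DIMENSIONAL ANALYSIS OF SYMMETRIC SNE AND t-SNE ON NOISY MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Séjourné, Couillet and Comon obtained a limiting equation for the critical points of symmetric SNE on noiseless clusters, when the number $n$ and the dimension $p$ of the data grow together. They left noisy data and t-SNE open. We treat both. For Gaussian mixtures at any signal-to-noise ratio, we prove that all critical points, suitably magnified, asymptotically satisfy one cubic equation, common to the two algorithms.

We then solve the problem in two settings. When noise dominates, all local minima in output dimension at least two have the same explicit radii and the same cost to leading order. In the plane, they merge half of the sample at the center of the picture. For balanced equidistant classes, we determine the shape of the global minimizers whenever the signal-to-noise ratio diverges, however slowly. In the plane, two classes draw the letter H, and three or more draw a star.

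***Index Terms***— dimensionality reduction, t-SNE, Gaussian mixtures, non-convex landscapes, random matrices

## 1. INTRODUCTION

Stochastic Neighbor Embedding [1], in its symmetric (SSNE) and Student (t-SNE) versions [2], draws a dataset in low dimension by minimizing a non-convex cost. To read such a drawing, one must know which features come from the data and which from the cost. A basic test is the following: what picture does the cost select for two well-separated Gaussian clouds in $\mathbb R^p$, with $p$ large? We shall see that, over a wide range of separations, it is a connected figure with four arms.

The early iterations of the algorithm are known to reveal separated clusters [3, 4, 5], and large-sample limits of minimizers have been studied at fixed $p$ [6]. Critical points can be abundant [7]. For $n$ and $p$ both large, Séjourné, Couillet and Comon [8, Theorem 1] derive a limiting null gradient condition for SSNE. Their data take finitely many values, and equal data are assumed to have equal images. Their equation retains the non-linear output kernel, and they solve it for three balanced classes on a line.

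The closest later result is due to Li and Mossel [9]. When the affinities are uniform up to a small relative error $\delta$, they confine the global minimizers of t-SNE to a ball of radius roughly $\delta^{1/6}$. They do not determine the picture inside this ball, and they raise the possibility that local minima behave differently. Zhang and Steinerberger [10] introduced a quartic functional for small embeddings, in a mean-field model of one cluster. Finally, it has been observed experimentally that central or high-degree data points are drawn near the center [11, 12].

This article keeps the fixed-bandwidth affinities of [8], adds noise, and allows both output kernels. Its contributions are the following:

- every critical point has diameter $O(\delta^{1/2})$, and this exponent is optimal (Proposition 1);
- at the natural scale, all critical points obey an explicit cubic equation, for arbitrary means, class sizes and output dimension, with no assumption on the form of the solution (Theorem 1);
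- when noise dominates, the radii and the cost of all local minima are found in closed form (Theorem 2);
- for balanced equidistant classes, the global minimizers are described across the transition from dominant noise to no noise (Theorem 3). Row normalization turns out to be worth exactly a factor $2$ in signal-to-noise ratio.

Section 2 sets up the problem, and Section 3 states and proves the results.

## 2. PROBLEM FORMULATION

The data $x_1,\dots,x_n\in\mathbb R^p$ are represented by $Y=(y_1,\dots,y_n)$, with $y_i\in\mathbb R^d$ and $D_{ij}=\|y_i-y_j\|^2$. We write $\langle\cdot\rangle$ for the average over indices $i$, and $\langle\!\langle\cdot\rangle\!\rangle$ for the average over pairs $i\ne j$.

### 2.1. The SSNE and t-SNE algorithms

Let $f$ be a positive $C^2$ function on $[0,\infty)$ with $f'<0$, and let $F_{ij}=f(\|x_i-x_j\|^2/p)$. As in [8], the affinity $P$ is obtained by matrix normalization (MN) or by row normalization and symmetrization (RMNS). For $i\neq j$,

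$$P_{{\rm MN};ij}=\frac{F_{ij}}{\sum_{l\ne l'}F_{ll'}},\qquad P_{{\rm RMNS};ij}=\frac1{2n}\Big(\frac{F_{ij}}{\sum_{l\ne i}F_{il}}+\frac{F_{ij}}{\sum_{l\ne j}F_{jl}}\Big).$$

We set $\omega=1$ for MN and $\omega=1/2$ for RMNS.

The output kernel is $g=e^{-\varphi}$, where $\varphi(0)=0$ and $\varphi'(t)=1/(1+\beta t)$ for a fixed $\beta\ge0$. Thus $\beta=1$ gives t-SNE, and $\beta=0$ gives SSNE with $g(t)=e^{-t}$. Using $e^{-t/2}$ instead only dilates $Y$ by $\sqrt2$. Let $Q_{ij}\propto g(D_{ij})$ be normalized over pairs $i\ne j$, and put

$$E_{ij}=n(n-1)P_{ij}-1,\qquad G_{ij}=n(n-1)Q_{ij},\qquad W_{ij}=1+E_{ij}-G_{ij}.$$

The cost $C(Y)={\rm KL}(P\|Q)$ and its gradient are

$$C(Y)=C(0)+\langle\!\langle(1+E)\varphi(D)\rangle\!\rangle+\log\langle\!\langle g(D)\rangle\!\rangle,\tag{1}$$

$$\frac{\partial C}{\partial y_i}=\frac4{n(n-1)}\sum_{j\ne i}W_{ij}\,\varphi'(D_{ij})\,(y_i-y_j).\tag{2}$$

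We call a critical point *stable* if its Hessian is positive semidefinite. All local minima are stable.

### 2.2. The large dimensional setting

Let $n,p\to\infty$ with $p/n$ tending to a positive finite limit, while $d$ and the number $k$ of classes stay fixed. We assume

$$x_i=\mu_{a(i)}+\sigma w_i,\qquad w_i\ \text{i.i.d. }\mathcal N(0,I_p),$$

where class $a$ contains a proportion $c_a>0$ of the indices. After a translation, $\sum_ac_a\mu_a=0$. The means and $\sigma\geq0$ may depend on $p$. With $m=\max_a\|\mu_a\|$, we require only

$$0<S:=m^2+\sigma^2\sqrt{2p}=O(\sqrt p).$$

The model of [8] is the case $\sigma=0$, $m=O(1)$. Define

$$\kappa=-\frac{f'(2\sigma^2)}{f(2\sigma^2)},\qquad \epsilon=\frac{\kappa S}p=O(p^{-1/2}),\qquad \eta=p^{-1/2}+\frac{\sigma m}S=O(p^{-1/4}).$$

The data will enter the results through

$$\chi_i=\frac{\|w_i\|^2-p}{\sqrt{2p}},\quad \zeta_i=\frac{\sigma^2\sqrt{2p}\,\chi_i+\|\mu_{a(i)}\|^2}S,\quad \xi_i=\omega(\zeta_i-\langle\zeta\rangle),\quad K_{ab}=\frac{2\mu_a^T\mu_b}S.$$

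The symbols $O_P$ and $o_P$ denote bounds in probability. They are always uniform over the configurations $Y$ under consideration. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $p$ or $Y$.

## 3. MAIN RESULTS

We magnify the embedding by setting $z_i=(y_i-\langle y\rangle)/\sqrt\epsilon$. With $\langle\cdot\rangle_a$ the average over class $a$, let

$$\Sigma=\langle zz^T\rangle,\qquad s=\operatorname{tr}\Sigma,\qquad \bar z_a=\langle z\rangle_a,\qquad \lambda_i=\|z_i\|^2-s-\xi_i,$$

$$\Phi(z)=\langle\|z\|^4\rangle-s^2+2\|\Sigma\|_F^2-2\langle\xi\|z\|^2\rangle-2\sum_{a,b}c_ac_bK_{ab}\,\bar z_a^T\bar z_b.$$

The quartic part of $\Phi$ is half the variance of the squared distances, the quantity which appears in [10].

### 3.1. Critical points

**Theorem 1** (Null gradient condition under noise). *With probability tending to one, $C$ has a global minimizer. All critical points satisfy*

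$$\max_i\|z_i\|^2=O_P(\log n),\qquad\langle\|z\|^8\rangle=O_P(1),\tag{3}$$

$$\frac1n\sum_i\Big\|(\lambda_iI_d+2\Sigma)z_i-\langle\lambda z\rangle-\sum_bc_bK_{a(i)b}\,\bar z_b\Big\|=O_P(p^{-1/4}).\tag{4}$$

*All configurations satisfying (3), critical or not, have cost*

$$C(Y)=C(0)+\epsilon^2\big(\Phi(z)+O_P(\eta)\big).\tag{5}$$

*At stable critical points, the negative part of the least eigenvalue of $\lambda_iI_d+2\Sigma+2z_iz_i^T$ has average $O_P(p^{-1/4})$ over $i$.*

Neither (4) nor $\Phi$ involves $\beta$, so SSNE and t-SNE have the same limiting problem.

As an illustration, take the example solved in [8]: $\sigma=0$, $d=1$, and three balanced classes at orthogonal vectors of norm $m_0$. Equation (4) becomes $z_i^3+sz_i=\langle z^3\rangle+\bar z_{a(i)}$. Its left side is strictly increasing in $z_i$, so in the limit equal data do have equal images. Three centered numbers satisfy $z_a^3-\langle z^3\rangle=\frac32sz_a$, whence $s\in\{0,2/5\}$. The non-trivial solutions thus have variance $\frac25\epsilon=4\kappa m_0^2/(15p)$. This is the ellipse of [8, Theorem 2].

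To prove Theorem 1 we expand the output kernel. This first requires ruling out large critical configurations, including those with only a few distant points. The next result does so deterministically.

**Proposition 1.** *There are $\delta_0,M_0>0$, depending only on $d$ and $\beta$, with the following property. Let $n\ge d+2$, and let $P$ be a symmetric probability distribution on pairs with $\max|E_{ij}|\le\delta$, where $0<\delta\le\delta_0$. Then $C$ has a global minimizer, and every critical point satisfies $\max D_{ij}\le M_0\delta$.*

The order is optimal. Indeed, any $Y$ of diameter $\sqrt\delta$ is a global minimizer for $P=Q(Y)$, and then $\max|E_{ij}|\lesssim\delta$.

*Proof.* Define $t$ by $g(t)=\langle\!\langle g(D)\rangle\!\rangle$, so that $G_{ij}=g(D_{ij})/g(t)$. We may assume that the points do not all coincide, so $t>0$.

*Step 1: many distances differ from $t$.* As in [9], we use the lack of large equidistant sets. Since $\mathbb R^d$ contains no $d+2$ distinct equidistant points, compactness and scaling give $\gamma=\gamma(d)\in(0,1/2)$ such that any $d+2$ points include a pair with $|D_{ij}-t|>\gamma t$. Call such pairs *atypical*. Averaging over $(d+2)$-subsets shows that they form a fraction at least $\binom{d+2}2^{-1}$ of all pairs. They satisfy $|\varphi(D_{ij})-\varphi(t)|\ge\gamma t/(1+2\beta t)$, hence

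$$|1-G_{ij}|\ge\gamma_1\min(1,t)\tag{6}$$

for some $\gamma_1=\gamma_1(d,\beta)>0$.

If $C(Y)\le C(0)$, then $C(Y)\le\langle\!\langle E^2\rangle\!\rangle\le\delta^2$, and Pinsker's inequality gives $\langle\!\langle|1-G|\rangle\!\rangle\le3\delta$. By (6), $t\le1$ when $\delta_0$ is small. Then (1) yields $\langle\!\langle(1+E)\varphi(D)\rangle\!\rangle\le1$. Since $\varphi\to\infty$, this sublevel set is compact modulo translations, and a minimizer exists.

*Step 2: $t\lesssim\delta$ at critical points.* Let $h(x)=x/(1+\beta x)$. Multiplying (2) by $y_i^T$ and summing gives $\langle\!\langle Wh(D)\rangle\!\rangle=0$. Also $\langle\!\langle W\rangle\!\rangle=0$, and $1-G_{ij}$ has the sign of $h(D_{ij})-h(t)$. Therefore

$$\big\langle\!\big\langle(|1-G|-\delta)\,|h(D)-h(t)|\big\rangle\!\big\rangle\le0.$$

Since $h'\asymp h'(t)$ on $[t/2,2t]$, the second factor is $\gtrsim th'(t)$ on atypical pairs and $\lesssim th'(t)$ on the others. Suppose that $\gamma_1\min(1,t)\ge2\delta$. Then the atypical pairs contribute $\gtrsim\min(1,t)\,th'(t)$, and the others contribute at least $-O(\delta)\,th'(t)$. Hence $\min(1,t)\lesssim\delta$ in every case, and so $t\lesssim\delta$.

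It follows that

$$\langle\!\langle\min(1,D)\rangle\!\rangle\lesssim1-g(t)\lesssim\delta,\qquad W_{ij}\ge1-g(D_{ij})-O(\delta).$$

Take $\ell=M\sqrt\delta$ with $M$ a large constant, and decrease $\delta_0$ so that $\ell\le1$. Then:

- (a) some ball of radius $\ell$, which we center at the origin, contains at least $n/2$ points, by Markov's inequality;
- (b) $W_{ij}\gtrsim\min(1,D_{ij})$ whenever $D_{ij}\ge\ell^2$;
- (c) $W_{ij}\ge-O(\delta)$ for all pairs.

*Step 3: no point is far away.* Let $L=\max\|y_i\|$, suppose that $L\ge4\ell$, and let $e$ be the unit direction of a farthest point. By averaging, there is $\tau\in[L/2,L)$ such that the slab $\{\tau-\ell<e^Ty\le\tau\}$ contains at most $2n\ell/L$ points. The set $I=\{i:e^Ty_i>\tau\}$ is not empty. When (2) is summed over $I$, the internal forces cancel, so

$$\sum_{i\in I}\sum_{j\notin I}W_{ij}\,\varphi'(D_{ij})\,e^T(y_i-y_j)=0.$$

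Fix $i\in I$. Each $j$ in the ball of (a) has $e^T(y_i-y_j)\ge L/4$ and $D_{ij}\le4L^2$. By (b), it contributes

$$\gtrsim\frac{\min(1,L^2)\,L}{1+L^2}\gtrsim\frac{\min(1,L^4)}L.$$

A negative term requires $D_{ij}<\ell^2$. Then $y_j$ lies in the slab, and the term is at least $-O(\delta\ell)$ by (c). The total can vanish only if $\min(1,L^4)/L\lesssim\delta\ell^2/L$. This gives $L^2\lesssim\delta$. □

The input kernel is expanded by the method of [13], as in [8]. Let $A_{ij}=E_{ij}/\epsilon$ for $i\ne j$, and $A_{ii}=0$.

**Lemma 1.** *We have $\max|A_{ij}|=O_P(\log n)$ and $\langle\!\langle A^4\rangle\!\rangle=O_P(1)$. Moreover,*

$$A_{ij}=-\xi_i-\xi_j+K_{a(i)a(j)}+R_{ij},\qquad\|R\|_{\rm op}=O_P(n\eta).$$

*Proof.* For $i\ne j$, write

$$U_{ij}:=\frac{\|x_i-x_j\|^2-2p\sigma^2}S=\zeta_i+\zeta_j-K_{a(i)a(j)}+B_{ij},$$

$$B_{ij}=\frac{2\sigma}S(\mu_{a(i)}-\mu_{a(j)})^T(w_i-w_j)-\frac{2\sigma^2}Sw_i^Tw_j,$$

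and set $B_{ii}=0$. By Bernstein's inequality, the $U_{ij}$ and $\zeta_i$ have uniformly sub-exponential tails. Their maxima are therefore $O_P(\log n)$, and their empirical moments are $O_P(1)$.

The first part of $B$ has Frobenius norm $O_P(n\sigma m/S)$. The Gram matrix of the $w_i$ has operator norm $O_P(p)$, and $\sigma^2/S\le p^{-1/2}$. Hence $\|B\|_{\rm op}=O_P(n\eta)$.

Taylor's formula gives $F_{ij}/f(2\sigma^2)=1-\epsilon U_{ij}+O(\epsilon^2U_{ij}^2)$. With $U_i$ the average of $U_{ij}$ over $j\neq i$, we obtain

$$A_{ij}=-U_{ij}+O(\epsilon T_{ij})+\begin{cases}\langle\!\langle U\rangle\!\rangle&\text{(MN)},\\ (U_i+U_j)/2&\text{(RMNS)}.\end{cases}$$

Here $T_{ij}$ is the sum of $U_{ij}^2$ and of the averages of $U^2$ over row $i$, over row $j$ and over all pairs. This proves the first two claims, and $\|\epsilon T\|_F=O_P(n\epsilon)$.

Since $\sum_bc_bK_{ab}=0$, the bound on $B$ shows that $U_i-\zeta_i-\langle\zeta\rangle$ has root mean square $O_P(\eta)$. Consequently $\langle\!\langle U\rangle\!\rangle=2\langle\zeta\rangle+O_P(\eta)$. Substitution gives the decomposition, the diagonal contributing only $O_P(\log n)$ to the operator norm. □

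*Proof of Theorem 1.* Proposition 1 and Lemma 1 give existence and the first bound in (3). Put $\Delta_{ij}=\|z_i-z_j\|^2$, so that $\langle\!\langle\Delta\rangle\!\rangle=2sn/(n-1)$. Expanding $g$ gives, uniformly in $i\ne j$,

$$\epsilon^{-1}W_{ij}\,\varphi'(D_{ij})=A_{ij}+\Delta_{ij}-2s+O_P(p^{-1/2}\log^2n).\tag{7}$$

Insert this into (2) and use $\langle z\rangle=0$. Uniformly in $i$,

$$(\|z_i\|^2-s)z_i+2\Sigma z_i-\langle\|z\|^2z\rangle+\frac1n\sum_jA_{ij}(z_i-z_j)=O_P(p^{-1/2}\log^3n).\tag{8}$$

*Moments.* Multiplying (8) by $z_i^T$ and averaging yields

$$\langle\|z\|^4\rangle-s^2+2\|\Sigma\|_F^2=-\frac1{2n^2}\sum_{i,j}A_{ij}\Delta_{ij}+o_P(1).$$

As $\|\Sigma\|_F^2\ge s^2/d$, the left side is at least $\min(1,2/d)\langle\|z\|^4\rangle$. The right side is at most $O_P(1)\langle\|z\|^4\rangle^{1/2}+o_P(1)$. Hence $\langle\|z\|^4\rangle=O_P(1)$.

Let $A_i=(\frac1n\sum_jA_{ij}^2)^{1/2}$. Projecting (8) on the direction of $z_i$ gives

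$$\|z_i\|^3\le(s+A_i)\|z_i\|+\langle\|z\|^3\rangle+A_i\sqrt s+o_P(1).$$

So $\|z_i\|^2\le O_P(1)(1+A_i)$ uniformly in $i$. The fourth moment bound of Lemma 1 completes (3).

*Equation.* By Lemma 1,

$$\frac1n\sum_jA_{ij}(z_i-z_j)=-\xi_iz_i+\langle\xi z\rangle-\sum_bc_bK_{a(i)b}\,\bar z_b+\frac1n\sum_jR_{ij}(z_i-z_j).$$

By Cauchy–Schwarz, the last term has average norm at most $2\sqrt s\,\|R\|_{\rm op}/n=O_P(\eta)$. With (8), this proves (4).

*Cost.* Under (3), the expansion of (1) reads

$$\frac{C(Y)-C(0)}{\epsilon^2}=\langle\!\langle A\Delta\rangle\!\rangle+\frac{\langle\!\langle\Delta^2\rangle\!\rangle-\langle\!\langle\Delta\rangle\!\rangle^2}2+O\big(\epsilon\langle\!\langle\Delta^3+|A|\Delta^2\rangle\!\rangle\big).$$

The remainder is $O_P(\epsilon)$. Including the diagonal in the averages costs $O_P(1/n)$, and turns the middle term into $\langle\|z\|^4\rangle-s^2+2\|\Sigma\|_F^2$. By Lemma 1, the first term gives the rest of $\Phi$, with error at most $2(\langle\|z\|^4\rangle^{1/2}+s)\|R\|_{\rm op}/n$. This proves (5).

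*Stability.* Differentiate (2) in $y_i$. The derivative of the normalization of $Q$ contributes a negative semidefinite rank-one matrix. At a stable point we therefore have

$$\sum_{j\ne i}\Big[W_{ij}\varphi'(D_{ij})I_d+2\big(W_{ij}\varphi''(D_{ij})+G_{ij}\varphi'(D_{ij})^2\big)(y_i-y_j)(y_i-y_j)^T\Big]\succeq0.$$

Divide by $n\epsilon$ and apply (7) and Lemma 1. The matrix becomes

$$\Big(\lambda_i+\frac1n\sum_jR_{ij}\Big)I_d+2\Sigma+2z_iz_i^T+O_P(p^{-1/2}\log^3n).$$

The row averages of $R$ have root mean square $O_P(\eta)$, which proves the last claim. □

### 3.2. Noise-dominated setting

Suppose now that $m^2=o(\sigma^2\sqrt p)$. This includes the usual classification regime $m=O(1)$, $\sigma=1$. Means and class sizes remain arbitrary. Let $N\sim\mathcal N(0,1)$ and, for $d\ge2$, let $t_d$ be the fixed point of the contraction

$$t\mapsto(1-2/d)\,\mathbb E(N+t)_+.$$

Thus $t_2=0$ and $t_3\approx0.16$.

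**Theorem 2.** *Let $d\ge2$ and $m^2=o(\sigma^2\sqrt p)$. Uniformly over all stable critical points,*

$$\frac1n\sum_i\big(\|z_i\|^2-\omega(\chi_i+t_d)_+\big)^2=o_P(1),\qquad\Sigma=\frac sdI_d+o_P(1),$$

$$C(Y)=C(0)-\epsilon^2\big(\omega^2\,\mathbb P(N\le t_d)+o_P(1)\big).$$

*Proof.* Here $K\to0$, and $\xi_i-\omega\chi_i\to0$ in mean square. Suppose that one conclusion fails by a fixed amount, with probability bounded below along a subsequence. We can then select realizations and stable critical points for which it fails, while the bounds of Theorem 1 hold with a fixed constant, $\langle\chi^4\rangle$ is bounded, and the empirical law of $\chi$ tends to that of $N$.

Along a further subsequence, the empirical law of $(\chi_i,z_i)$ converges to the law of a pair $(N,z)$. By (3), all the averages involved are uniformly integrable. We keep the notation $s,\Sigma$ for the limits, and set

$$M=(\|z\|^2-s-\omega N)I_d+2\Sigma.$$

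Then $\mathbb Ez=0$ and, for a deterministic vector $b$, almost surely

$$Mz=b,\qquad M+2zz^T\succeq0.$$

Let $e$ be a top unit eigenvector of $\Sigma$. Then $Me=\nu e$, where $\nu$ is the largest eigenvalue of $M$. The form $M$ is non-negative on $z^\perp$, which is non-trivial because $d\ge2$. Hence $\nu\ge0$.

Now $\nu\,e^Tz=e^Tb$. If $e^Tb\ne0$, then $e^Tz$ has a constant strict sign, contradicting $\mathbb Ez=0$. Therefore

$$\nu\,e^Tz=0\quad\text{almost surely.}\tag{9}$$

We cannot have $\Sigma=0$, since this would give $\nu=-\omega N\ge0$ almost surely. So $e^Tz\ne0$ with positive probability. On this event $\nu=0$, hence $M\preceq0$, and $\ker M$ contains both $z^\perp$ and $e$. These span $\mathbb R^d$, so $M=0$ on this event. It follows that $\Sigma=(s/d)I_d$.

Every unit vector is now a top eigenvector, and (9) gives $\nu z=0$. Together with $\nu=\|z\|^2-\omega N-(1-2/d)s\ge0$, this means

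$$\|z\|^2=\big(\omega N+(1-2/d)s\big)_+.$$

Taking expectations identifies $(1-2/d)s=\omega t_d$.

Finally, $\mathbb E\,\nu\|z\|^2=0$ shows that $\Phi$ converges to $-\omega^2\,\mathbb E\,N(N+t_d)_+$. By Gaussian integration by parts, this equals $-\omega^2\,\mathbb P(N\le t_d)$. In view of (5), all the conclusions hold along the subsequence, a contradiction. □

Every local minimum thus achieves a fraction $1-o_P(1)$ of the best possible decrease in cost from the collapsed configuration. In the plane, the radii are

$$\|y_i-\langle y\rangle\|^2\simeq\frac{\omega\kappa}p\big(\|x_i\|^2-p\sigma^2\big)_+,$$

with root mean square error $o_P(\epsilon)$. The half of the sample with smaller norms is merged at the center, regardless of class. This persists, for instance, at $m/\sigma=p^{1/5}$, where two balanced classes are linearly separated by the direction of their means with high probability. RMNS does not prevent the merging: it only divides the radii by $\sqrt2$.

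### 3.3. Balanced mixture ($c_1=\dots=c_k$)

Let $k\ge2$ classes have equal sizes and equidistant means, with $m>0$. Set

$$\theta=\frac{2m^2}{(k-1)S},\qquad\varsigma=\frac{\omega\sigma^2\sqrt{2p}}S,\qquad r=\min(d,k-1).$$

Then $\theta+\varsigma\asymp1$ and $\xi_i=\varsigma(\chi_i-\langle\chi\rangle)$. With $\operatorname{var}$ the empirical variance,

$$\Phi(z)=\operatorname{var}(\|z\|^2)+2\|\Sigma\|_F^2-2\langle\xi\|z\|^2\rangle-\frac{2\theta}k\sum_a\|\bar z_a\|^2.\tag{10}$$

Let $V\subset\mathbb R^d$ be an $r$-dimensional subspace with orthogonal projector $\Pi$. A *design* in $V$ is a family of unit vectors $e_1,\dots,e_k\in V$ such that

$$\sum_ae_a=0,\qquad\frac1k\sum_ae_ae_a^T=\frac\Pi r.$$

This is a spherical 2-design, with repetitions allowed. For $r=k-1$, the regular simplex is one. For $k>d\ge2$, a design exists unless $d$ is odd and $k=d+2$ [14]. This covers all $k\ge2$ when $d=2$, and all $k\ne5$ when $d=3$.

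The shape of each class is given by a convex problem. Let $X\sim\mathcal N(0,\varsigma^2)$. For non-negative square-integrable functions $u,v$ of $X$, define

$$J(u,v)=\operatorname{Var}(u+v)+\frac{2(\mathbb Eu)^2}r+\frac{2(\mathbb Ev)^2}{d-r}-2\,\mathbb E[X(u+v)]-2\theta(\mathbb E\sqrt u)^2.$$

If $r=d$, we impose $v=0$ and omit the third term.

**Lemma 2.** *$J$ has a unique minimizer $(\rho^2,v)$, with $\rho>0$. Put $\bar\rho=\mathbb E\rho$, $s_*=\mathbb E(\rho^2+v)$, $\alpha=\mathbb E\rho^2/r$ and $\alpha'=\mathbb Ev/(d-r)$, with $\alpha'=0$ if $r=d$. The minimizer is given by*

$$\rho(x)^3-\big(\min(x,x_0)+s_*-2\alpha\big)\rho(x)=\theta\bar\rho,\qquad v(x)=(x-x_0)_+.\tag{11}$$

*Here $x_0=+\infty$ if $r=d$. Otherwise $x_0$ is finite and $2(\alpha-\alpha')\rho(x_0)=\theta\bar\rho$. With $\rho$ and $v$ defined on all of $\mathbb R$ by (11), the function $\rho^2$ is 1-Lipschitz, $\rho(x)^2+v(x)\lesssim1+|x|$, and $\bar\rho\asymp\alpha\asymp1$.*

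*Proof.* We have $(\mathbb E\sqrt u)^2=\mathbb E\sqrt{u(X)u(X')}$ for an independent copy $X'$, and this is concave in $u$. So $J$ is convex. It is continuous on its cone in $L^2\times L^2$, and coercive because its quadratic part is $\gtrsim\mathbb E(u+v)^2$. Hence it has a minimizer.

At a minimizer $u\not\equiv0$, since otherwise adding a small constant to $u$ would decrease $J$. Then $u>0$ almost surely, since otherwise adding $\delta1_{\{u=0\}}$ would gain order $\sqrt\delta$ at cost $O(\delta)$. Write $\rho=\sqrt u$ and $\Lambda(x)=\rho(x)^2+v(x)-s_*-x$. Bounded multiplicative variations of $u$, and admissible variations of $v$ when $r<d$, give

$$\nu:=\Lambda+2\alpha=\frac{\theta\bar\rho}\rho,\qquad\nu':=\Lambda+2\alpha'\ge0,\qquad\nu'v=0.\tag{12}$$

The last two conditions are absent if $r=d$.

By strict convexity of the quadratic terms, two minimizers share $u+v$, $\mathbb Eu$ and $\mathbb Ev$. By (12) they share $\rho/\bar\rho$, so they coincide.

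Let $\rho_0:\mathbb R\to(0,\infty)$ be the inverse of the increasing map $\rho\mapsto\rho^2-\theta\bar\rho/\rho-s_*+2\alpha$. Its square is 1-Lipschitz, and the first equation in (12) says $\rho=\rho_0(X-v)$.

If $r<d$, then $\alpha>\alpha'$, because otherwise $\nu'>0$, so that $v=0$ and $\alpha'=0<\alpha$. Define $x_0$ by $2(\alpha-\alpha')\rho_0(x_0)=\theta\bar\rho$. The other conditions in (12) say that $X-v\le x_0$, with equality where $v>0$. This proves (11). Conversely, (11) implies (12) at every real $x$.

Since $\min J\le0$, we have $\mathbb E(\rho^2+v)^2\lesssim1$. The Lipschitz property then gives the growth bound. Testing $u=\delta(1+X_+)$, $v=0$, for a small constant $\delta$, gives $-\min J\gtrsim1$. On the other hand, Cauchy–Schwarz and the growth bound give $-\min J\lesssim\sqrt{s_*}$. Hence $1\lesssim s_*\le d\alpha$. Finally, $\mathbb E\rho^2\le\bar\rho^{2/3}(\mathbb E\rho^4)^{1/3}$ gives $\bar\rho\gtrsim1$. □

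**Theorem 3.** *In the balanced equidistant setting, assume that a design exists and that $\sigma/m\to0$. For every global minimizer, there are an $r$-dimensional subspace $V$ containing all the $\bar z_a$, and a design $(e_a)$ in $V$, such that*

$$\frac1n\sum_i\Big[\big\|\Pi z_i-\rho(\varsigma\chi_i)\,e_{a(i)}\big\|^2+\big(\|z_i-\Pi z_i\|^2-v(\varsigma\chi_i)\big)^2\Big]=o_P(1).$$

*Proof.* The classes enter (10) only at order $\theta$, which may tend to zero. The expansion (5) is nevertheless precise enough, because

$$\eta/\theta\lesssim p^{-1/2}+\sigma^2/m^2+\sigma/m\to0.$$

Put $q=\rho^2+v$. For the functions $\rho,v,q,\Lambda,\nu,\nu'$, a subscript $i$ denotes evaluation at $\varsigma\chi_i$.

Each $\chi_i$ is a normalized sum of $p$ i.i.d. variables with a finite third moment. The Wasserstein form of the Berry–Esseen theorem [15] thus gives $|\mathbb E\psi(\chi_i)-\mathbb E\psi(N)|\lesssim p^{-1/2}$ for all 1-Lipschitz $\psi$. By Lemma 2 and Chebyshev's inequality, up to errors $O_P(p^{-1/2})$,

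$$\langle\rho^2\rangle_a=r\alpha,\qquad\langle v\rangle_a=(d-r)\alpha',\qquad\langle\rho\rangle_a=\mathbb E\rho_1.\tag{13}$$

Moreover $\mathbb E\rho_1=\bar\rho+o(1)$, since $\rho$ is uniformly $\frac12$-Hölder.

*Step 1: completing squares.* For an $r$-dimensional subspace $V$, let $\Sigma_V=\alpha\Pi+\alpha'(I_d-\Pi)$. By (13),

$$\xi_i=q_i-\langle q\rangle-\Lambda_i+O_P(p^{-1/2}),$$

with an error independent of $i$. Regard (10) as a polynomial in $z$, centered or not. Substitution gives

$$\Phi(z)=\Phi_*+\operatorname{var}(\|z\|^2-q)+2\|\Sigma-\Sigma_V\|_F^2+2\Psi_V(z)+s\,O_P(p^{-1/2}).\tag{14}$$

Here $\Phi_*=-\operatorname{var}(q)-2\|\Sigma_V\|_F^2$ depends on neither $z$ nor $V$, and

$$\Psi_V(z)=\big\langle\nu\|\Pi z\|^2+\nu'\|z-\Pi z\|^2\big\rangle-\frac\theta k\sum_a\|\bar z_a\|^2.$$

*Step 2: a competitor.* Take any $V$ and any design in it. Set

$$z_i^\circ=\rho_ie_{a(i)}+\sqrt{v_i}\,e_i',$$

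where the $e'_i$ are independent uniform unit vectors of $V^\perp$, independent of the data. The last term is absent if $r=d$.

Then $\|z_i^\circ\|^2=q_i$. By (13), both $\langle z^\circ\rangle$ and $\langle z^\circ z^{\circ T}\rangle-\Sigma_V$ are $O_P(p^{-1/2})$. By (12),

$$\Psi_V(z^\circ)=\theta\Big(\bar\rho\langle\rho\rangle-\frac1k\sum_a\|\bar z^\circ_a\|^2\Big)=o_P(\theta).$$

Centering $z^\circ$ changes (10) by $O_P(p^{-1/2})$, and the centered configuration satisfies (3). By (5) and (14), every global minimizer therefore has

$$\Phi(z)\le\Phi_*+o_P(\theta).\tag{15}$$

*Step 3: the minimizer.* Its class means sum to zero, so we can choose $V$ containing them. Put $\hat e_a=\bar z_a/\bar\rho$, which is $O_P(1)$. Since $\nu\rho=\theta\bar\rho$,

$$\big\langle\nu\|\Pi z-\rho\hat e_a\|^2\big\rangle_a=\big\langle\nu\|\Pi z\|^2\big\rangle_a-\theta\|\bar z_a\|^2\Big(2-\frac{\langle\rho\rangle_a}{\bar\rho}\Big).$$

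The term of $\Psi_V$ involving $\nu'$ is non-negative, so

$$\Psi_V(z)\ge\frac{\theta\bar\rho}n\sum_i\frac{\|\Pi z_i-\rho_i\hat e_{a(i)}\|^2}{\rho_i}-o_P(\theta).$$

Comparing (14) with (15) shows that each of

$$\operatorname{var}(\|z\|^2-q),\qquad\|\Sigma-\Sigma_V\|_F,\qquad\frac1n\sum_i\frac{\|\Pi z_i-\rho_i\hat e_{a(i)}\|^2}{\rho_i}$$

is $o_P(1)$. As $\operatorname{tr}\Sigma_V=s_*$, the first two bounds imply that $\|z_i\|^2-q_i\to0$ in mean square. By Cauchy–Schwarz, the third gives $\Pi z_i-\rho_i\hat e_{a(i)}\to0$ in mean. The eighth moment bounds upgrade this to convergence in fourth mean.

*Step 4: the directions.* We have $\sum_a\hat e_a=0$. Computing $\Pi\Sigma\Pi$ from Step 3 and (13) gives

$$\frac1k\sum_a\hat e_a\hat e_a^T=\frac\Pi r+o_P(1).$$

If $r=d$, then $q=\rho^2$, and averaging $\|z_i\|^2-q_i$ over class $a$ gives $\|\hat e_a\|\to1$.

If $r=k-1$, the Gram matrix of the $\hat e_a$ annihilates the vector of ones $1_k$, and its other $r$ eigenvalues tend to $k/r$. It therefore tends to $\frac kr(I_k-\frac1k1_k1_k^T)$, whose diagonal entries equal $1$.

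In both cases, compactness provides an exact design $(e_a)$ in $V$ within $o_P(1)$ of $(\hat e_a)$. Finally, $\|z_i-\Pi z_i\|^2=\|z_i\|^2-\|\Pi z_i\|^2$ approaches $q_i-\rho_i^2=v_i$ in mean square. □

**Stars.** For $k>d$, each class lies along a ray from the center. A point's position on its ray is the positive root of the cubic (11), and is determined by the norm of its noise. Three classes in the plane give three rays at $120^\circ$.

**The letter H.** For $k=d=2$, the points with $\varsigma\chi_i\le x_0$ lie on a bar of half-length $\rho(x_0)$, with one class on each side. The other points lie on the perpendiculars at the two ends.

These arms do not vanish when $\varsigma\gtrsim1$. Indeed, either $\alpha'\ge\alpha/2$, or $\rho(x_0)\le\theta\bar\rho/\alpha$ and hence $x_0\lesssim1$. In both cases $\mathbb Ev\gtrsim1$. Since $\bar z_a\in V$, each class must occupy both of its arms.

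**Tight clusters.** The classes shrink to points, relative to the picture, if and only if $\varsigma\to0$, that is, $m/\sigma\gg p^{1/4}$.

For sufficiency, the Lipschitz property makes $\rho$ asymptotically constant, and comparing $J(\rho^2,v)$ with $J(\mathbb E\rho^2,0)$ gives $\mathbb Ev\lesssim\varsigma$. For necessity, (12) expresses $X$ as $\rho^2+v-\theta\bar\rho/\rho$ plus a constant. So $(\rho,v)$ cannot concentrate unless $X$ does.

**Normalization.** By homogeneity of $J$, the profile depends, up to dilation, only on the ratio

$$\frac\theta\varsigma=\frac{2m^2}{(k-1)\,\omega\,\sigma^2\sqrt{2p}}.$$

RMNS therefore gives the profile that MN gives at twice the value of $m^2/\sigma^2$. This advantage is invisible without noise, where the two normalizations coincide on this balanced model [8].

## 4. CONCLUDING REMARKS

For large-dimensional Gaussian mixtures, the critical points of SSNE and t-SNE are governed by a single quartic functional. It shows that (i) below separation $p^{1/4}$, the norm of the noise fixes the radii of every local minimum in dimension $d\geq2$, (ii) optimal directions nevertheless follow balanced equidistant classes at any diverging separation, and (iii) the cost itself creates rays, arms and a central mass that are absent from the data.

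These results have limits. Theorem 2 does not determine the angles, and the cost of a local minimum is optimal only to leading order. Theorem 3 concerns global minimizers, requires a design, and does not say which design is selected. As in [8], the bandwidth is fixed. Calibrating it to a small perplexity makes the affinities far from uniform, and that case is not covered here.
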